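# ONLINE CACHING WITH FETCHING COST AND WHOLE FILES: THE PRICE OF ROUNDING WITH SPARE CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Caching under a fetching budget is usually analyzed for a cache that stores fractions of files. We ask how much more must be fetched by a cache that stores whole files, and how quickly this overhead falls when a little memory is added. We propose an online rounding algorithm that turns any fractional policy of capacity $C$ into a randomized integer policy of capacity $C+s$. It never overflows, loses no expected cache hit, and multiplies the expected fetching cost by at most $1+14/s$, whatever the sizes of the cache and the catalog. We also prove a converse for all online policies. Together, the results show that for $1\le s\le C/32$ the optimal overhead is $s^{-1}e^{-\Theta(s^2/C)}$, up to constant factors. Without spare memory, and with the budget enlarged by a small fraction $\eta$, the worst-case loss of cache hit per slot is of order $d_{\max}\min\{1/\eta,\sqrt C\}$, where $d_{\max}$ bounds the demands. A genie that knows the future pays neither price.

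***Index Terms*—** Caching, fetching cost, online rounding, resource augmentation, Lyapunov drift.

## 1. INTRODUCTION

A cache that follows changing demands must download new files, and the bandwidth for these downloads is limited. Shashank and Bharath [1] model this by maximizing the average cache hit under a time average fetching budget. They relax the caching variables to $[0,1]$ and round the output, leaving the rounding outside their analysis. Under a budget, this step matters. A rounding that doubles the downloads is harmless in an order-wise regret bound, but it makes a budgeted policy infeasible.

Several rounding methods are known. Blum, Burch and Kalai [2] preserve the marginals and the capacity at twice the fetching cost. Their exchange argument has been extended to weighted paging [3], and the factor two still appears in recent work [4]. The authors in [5] formulate rounding as optimal transport. Memoryless rounding is possible with a factor $\mathcal O(\log C)$ [6], recently improved to a constant [7, 8]. A different approach gives each file an independent, permanent random threshold [9, 10]. This has no fetching overhead, but it respects the capacity only on average, and the occupancy can fluctuate by order $\sqrt C$. These guarantees thus involve either a constant-factor overhead or a memory margin that grows with the cache. To our knowledge, the trade-off between the two has not been determined.

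**Contributions of the paper:** We show that room for $\lceil 14/\eta\rceil$ extra files brings the factor down to $1+\eta$. This number does not depend on the cache size, the catalog, the horizon or the demands. The algorithm slightly inflates the fractional cache, samples the files independently, and trims the excess through a virtual queue. The main step is a correlation inequality, which gives this queue a drift no worse than that of a random walk along *every* fractional trajectory. A second version gives a guarantee in each slot, and so covers the time-varying fetching prices of [1].

We then construct demands on which no online integer policy, whether obtained by rounding or not, has a better order of overhead. This also determines the order of the worst-case online gap between the integer problem of [1] and its relaxation.

## 2. CACHING MODEL AND PROBLEM SETUP

The catalog is $\{1,\dots,F\}$, and the demand vector in slot $t$ is $\Theta_t$. A *fractional policy* of integer capacity $C$ chooses $X_t=(x_{i,t})\in[0,1]^F$ with $\mathbf 1^TX_t=C$. An *integer policy* with spare capacity $s\in\{0,\dots,F-C\}$ chooses $Z_t\in\{0,1\}^F$ with $\mathbf 1^TZ_t=C+s$. Policies may be randomized. An *online* policy may use the past and a prediction of $\Theta_t$, even an exact one, but it does not see later demands.

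The amount fetched in slot $t\ge1$ is $f_t(X):=\frac12\|X_t-X_{t-1}\|_1$. Define

$$\mathtt{Hit}_\tau(X):=\frac1\tau\sum_{t=1}^\tau\mathbb E\,\Theta_t^TX_t,\qquad \mathtt{Fet}_\tau(X):=\frac1\tau\sum_{t=1}^\tau\mathbb E f_t(X).$$

Given an online fractional policy $X$, we seek an online integer policy $Z$ for the following problem:

$$\begin{aligned}\texttt{Problem R:}\quad&\text{minimize }\omega\ge0\\ \text{subject to}\quad&\mathtt{Hit}_\tau(Z)\ge\mathtt{Hit}_\tau(X),\\ &\mathtt{Fet}_\tau(Z)\le(1+\omega)\,\mathtt{Fet}_\tau(X)\quad\text{for all }\tau.\end{aligned}$$

The *price of rounding* $\omega(C,s)$ is the supremum of its value over all catalogs, demand processes and policies $X$.

A genie that knows the whole trajectory attains $\omega=0$ with $s=0$, by a standard flow argument. View $X$ as a flow through nodes $(i,t)$ of capacity one. Send $\min\{x_{i,t-1},x_{i,t}\}$ directly from $(i,t-1)$ to $(i,t)$, and send the rest through one hub per slot. This flow is a mixture of integer flows, and the hub of slot $t$ carries $f_t(X)$. Any positive price is therefore due to causality.

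**Assumption 1** *The demands lie in $[0,d_{\max}]$. The demands, the fetching prices $\delta_t\ge0$ and the fractional trajectory are independent of the coins used for rounding. They are otherwise arbitrary.*

### 2.1. Inflate-and-Trim Caching (IT-Cache) Algorithm

For $s\le14$, IT-Cache is the factor-two rounding of [2], recalled in Sec. 7. For $s\ge15$, it is Algorithm 1, with a parameter $0<\varepsilon\le1/2$. We write $y_+:=\max\{y,0\}$.

> **Algorithm 1: IT-Cache**
>
> Draw $U_1,\dots,U_F$ independently and uniformly from $(0,1)$.
>
> **For** $t=0,1,\dots$, on receiving $X_t$:
>
> 1. **Inflate.** Set $p_{i,t}=x_{i,t}/\big(1-\varepsilon(1-x_{i,t})\big)$.
> 2. **Sample.** Set $Y_{i,t}=\mathbf 1\{U_i<p_{i,t}\}$ and $G_t=\sum_i(Y_{i,t}-p_{i,t})$.
> 3. **Track.** Compute $\hat G_t$ with $|\hat G_t-G_t|\le s/4$, as specified below.
> 4. **Size the trim.** Set $y_t=C+3s/4-\mathbf 1^Tp_t$ and $m_t=(\hat G_t-y_t)_+$.
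> 5. **Spread the trim.** Set $a_{i,t}=Y_{i,t}(1-x_{i,t})$, $r_t=m_t/\mathbf 1^Ta_t$ and $e_t=r_ta_t$, with $r_t=0$ if $m_t=0$.
> 6. **Store.** Round $e_t$ to a set $W_t$ by Lemma 1, using fresh coins. Store $S_t=\{i:Y_{i,t}=1\}\setminus W_t$.

The initial cache is $S_0$, padded to $C+s$ files. Later, files outside $S_t$ are evicted only when room is needed. The factor-two rounding is applied only to the trim $e_t$, which will be shown to move slowly.

Sampling followed by deletion is the pattern of contention resolution schemes [11]. The inflation multiplies all odds by a common factor, as in Pareto sampling [12].

**Version A** uses $\varepsilon=1/(2s-4)$, $\hat G_0=G_0$ and

$$\hat G_t=\min\big\{\max\{\hat G_{t-1},\,G_t-s/4\},\,G_t+s/4\big\}.\tag{1}$$

This is the classical play operator [13]. Equivalently, $Q(t):=G_t-\hat G_t$ is a virtual queue with input $G_t-G_{t-1}$, clipped to $[-s/4,s/4]$.

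**Version B**, for $s\le C$, uses $\varepsilon=(4/s)e^{-s^2/(512C)}$ and the moving-average tracker defined in (8).

## 3. PERFORMANCE GUARANTEES OF IT-CACHE

Throughout, $K$ and $\kappa$ denote positive absolute constants, which may differ between occurrences. The main result is proved in Sec. 8.

**Theorem 1** *Let $s\ge1$. Under Assumption 1, IT-Cache never holds more than $C+s$ files. Given the demands, the prices and the fractional trajectory, it holds file $i$ in slot $t$ with probability at least $x_{i,t}$, and the following bounds hold.*

*(1) For every $\tau$, Version A satisfies*

$$\sum_{t=1}^\tau\mathbb Ef_t(Z)\le\Big(1+\frac{14}{s}\Big)\sum_{t=1}^\tau f_t(X).$$

*(2) For $s\le C$ and every slot $t$, Version B satisfies*

$$\mathbb Ef_t(Z)\le\Big(1+\frac Ks\,e^{-s^2/(2048C)}\Big)f_t(X).$$

*Hence the same factor applies to $\sum_t\delta_tf_t$ for arbitrary prices.*

The converse below is proved in Sec. 12. It also allows the integer policy to give up $\ell$ hits per slot.

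**Theorem 2** *Let $s\ge0$ be an integer, let $\ell\ge0$, and put $z:=s+\ell+1$. Suppose that either (i) $z\le\sqrt C/72$, or (ii) $\ell=0$ and $z\le C/16$. Let all policies know $\Theta_t$ at the start of slot $t$. Then there are a finite catalog, a demand process with values in $\{0,1,2\}$, and an online fractional policy $X$ of positive fetching cost with the following property. For every even $\tau$, every online integer policy $Z$ of capacity $C+s$ with $\mathtt{Hit}_\tau(Z)\ge\mathtt{Hit}_\tau(X)-\ell$ satisfies*

$$\mathtt{Fet}_\tau(Z)\ge\Big(1+\frac\kappa z\,e^{-128z^2/C}\Big)\mathtt{Fet}_\tau(X).$$

*The same holds for the limits as $\tau\to\infty$, when they exist.*

Taking $\ell=0$ and using $z\le2s$ gives the price of rounding.

**Corollary 1** *For $1\le s\le C/32$,*

$$\frac\kappa s\,e^{-512s^2/C}\le\omega(C,s)\le\min\Big\{\frac{14}s,\ \frac Ks\,e^{-s^2/(2048C)}\Big\}.$$

*In particular, $\omega(C,s)=\Theta(1/s)$ when also $s\le\sqrt C$.*

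If no memory can be added, the spare capacity can be taken from the cache itself.

**Corollary 2** *Let $\eta\ge0$, with $1/0=\infty$, and put $s_\eta:=\lceil\min\{14/\eta,\sqrt{14C}\}\rceil$. Consider online integer policies of capacity exactly $C$ whose fetching cost is at most $1+\eta$ times that of $X$.*

*(1) For every online fractional $X$, one such policy retains at least the fraction $1-s_\eta/C$ of its cache hit. It thus loses at most $s_\eta d_{\max}$ per slot.*

*(2) For some demand process and some online fractional $X$, every such policy loses at least $d_{\max}\big(\kappa\min\{1/\eta,\sqrt C\}-1\big)$ per slot.*

*Proof:* For (1), put $s=s_\eta$. If $s\ge C$, a static cache suffices. Otherwise, apply Version A to $(1-s/C)X$, which has capacity $C-s$. The cost factor is

$$(1-s/C)(1+14/s)\le1+14/s-s/C\le1+\eta.$$

For (2), the overhead in case (i) of Theorem 2 is at least $\kappa_0/z$ for an absolute $\kappa_0>0$. Take $z=\min\{\sqrt C/72,\kappa_0/(2\eta)\}$. If $z<1$, the claim is trivial. Otherwise, apply Theorem 2 with $s=0$ and $\ell=z-1$. Since $\eta<\kappa_0/z$, the loss exceeds $z-1$. Now scale the demands by $d_{\max}/2$. ∎

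**Remark:** At $\eta=0$, a loss of $\mathcal O(d_{\max}\sqrt C)$ also follows from independent thresholds by dropping the overflow. What is new in Corollary 2 is the lower bound, and the fact that for any fixed $\eta>0$ the loss is bounded independently of $C$.

The converse also bears on the DPP-Cache algorithm of [1]. If $X_{t-1}$ is an integer vector, then $\|X-X_{t-1}\|_1$ is affine on $[0,1]^F$, so the DPP step has an integer minimizer. When started at an integer cache and run with such minimizers, DPP-Cache needs no rounding. It is then subject to Theorem 2 and cannot collect the advantage of the relaxation.

## 4. NUMERICAL ILLUSTRATION

The following figures are evaluated from the bounds and are not measurements. Consider a cache of $C=10^7$ files. With independent thresholds, the standard deviation of the occupancy can be close to $3162$. A margin of $1400$ files is then exceeded with probability about one third. IT-Cache never exceeds this margin, loses no expected cache hit, and fetches at most $1\%$ more than the fractional policy in expectation. With neither extra memory nor extra budget, it loses at most $0.12\%$ of the expected cache hit.

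## 5. CONCLUSIONS

We determined how spare memory substitutes for fetching bandwidth when a fractional cache is rounded online. The overhead falls as $1/s$ until $s$ reaches order $\sqrt C$, and has a Gaussian tail beyond that point. The upper and lower bounds differ in their absolute constants, including the constant in the exponent, and our constant for Version B is large. The capacity guarantee holds with probability one, while the hit and cost guarantees hold in expectation. Sharp constants and demands that react to the realized cache are not treated here.

## 7. USEFUL LEMMA

The following is the rounding of [2], padded to allow a varying total. We include the proof for completeness.

**Lemma 1** *Let a fixed sequence $e_0,e_1,\ldots\in[0,1]^F$ be revealed online, and put $m_t=\mathbf 1^Te_t$. One can generate random sets $W_t$ online such that $\Pr\{i\in W_t\}=e_{i,t}$, $|W_t|\in\{\lfloor m_t\rfloor,\lceil m_t\rceil\}$, and*

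$$\mathbb E|W_{t-1}\setminus W_t|\le\|e_t-e_{t-1}\|_1+|m_t-m_{t-1}|.$$

*Proof:* Append $F$ dummy coordinates and fill them in order with total mass $F-m_t$. At most one of them is fractional. The padded vector has total $F$, and its $\ell_1$ change is the right-hand side above. We maintain a distribution on sets of size $F$ with the padded marginals, and let $W_t$ be the real files of the current set. This gives the first two properties.

Split each change into transfers from a decreasing coordinate to an increasing one. Their total mass is half the $\ell_1$ change. Consider a transfer of mass $\gamma$ from $i$ to $j$, and let $q$ be the probability of containing $i$ but not $j$. Replace $i$ by $j$ on mass $\min\{q,\gamma\}$ of these sets.

If $q<\gamma$, the sets containing both $i$ and $j$ have mass at least $\gamma-q$, and so do the sets containing neither. Pair off mass $\gamma-q$ of each kind. For a pair $(P,P')$ with $i,j\in P$, equal cardinality gives some $k\in P'\setminus P$. Replace $i$ by $k$ in $P$, and $k$ by $j$ in $P'$.

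The new marginals are correct. The realized set follows the induced transition probabilities and undergoes one replacement with probability at most $2\gamma$. Summing over transfers proves the bound. The initial distribution is obtained by the same transfers from any integer vector. ∎

Applied directly to $X_t$, the lemma gives $\mathbb Ef_t(Z)\le2f_t(X)$. This proves Theorem 1 for $s\le14$.

## 8. PROOF OF THE MAIN RESULT

Let $s\ge15$. By Assumption 1, we may treat the fractional trajectory as fixed. We first check the capacity, then state three lemmas, and finally deduce the hit and cost bounds.

Put $D_t:=\mathbf 1^TY_t-C$. Since $\hat G_t-y_t=D_t-3s/4+(\hat G_t-G_t)$, we have

$$(D_t-s)_+\le m_t\le(D_t-s/2)_+.\tag{2}$$

Also $D_t=\sum_i(Y_{i,t}-x_{i,t})\le\mathbf 1^Ta_t$. Hence $0\le r_t\le1$ and $0\le e_t\le Y_t$, so $W_t$ contains only sampled files. As $D_t-s$ is an integer, $|W_t|\ge\lfloor m_t\rfloor\ge D_t-s$. Therefore $|S_t|\le C+s$.

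The first lemma says that the inflation pays for the trimming.

**Lemma 2** *In both versions, for each $t$ and $k$ there is a random variable $\rho_{k,t}$, independent of $U_k$, with $r_t\le\rho_{k,t}$ and $\mathbb E\rho_{k,t}\le\varepsilon$.*

*Proof:* See Sec. 9.

The other two lemmas say that the tracker moves slowly. Define

$$v_t:=\mathbb E\big|(\hat G_t-y_t)_+-(\hat G_{t-1}-y_t)_+\big|.$$

**Lemma 3** *In Version A, $\sum_{t=1}^\tau v_t\le\frac2s\sum_{t=1}^\tau\|p_t-p_{t-1}\|_1$.*

*Proof:* See Sec. 10.

**Lemma 4** *In Version B, $|\hat G_t-G_t|\le s/4$ and $v_t\le\frac Ks e^{-s^2/(2048C)}\|p_t-p_{t-1}\|_1$.*

*Proof:* See Sec. 11.

### 8.1. Average cache hit

By Lemmas 1 and 2,

$$\Pr\{k\in S_t\}=\mathbb E\big[Y_{k,t}\big(1-r_t(1-x_{k,t})\big)\big]\ge p_{k,t}\big(1-\varepsilon(1-x_{k,t})\big)=x_{k,t}.$$

Demands are nonnegative, so no expected cache hit is lost in any slot.

### 8.2. Average fetching cost

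Write $f_t=f_t(X)$ and $\lambda=1/(1-\varepsilon)\le2$. Let $\Delta$ denote the change from slot $t-1$ to slot $t$. The inflation map $p(x)=x/(1-\varepsilon+\varepsilon x)$ has slope in $[1-\varepsilon,\lambda]$. The increases of $X$ total $f_t$, and so do its decreases. Hence

$$\|\Delta p\|_1\le2\lambda f_t,\qquad|\Delta y|\le(\lambda-1+\varepsilon)f_t\le2\varepsilon\lambda f_t.\tag{3}$$

A file is fetched only if it enters the sample or leaves $W$. Applying Lemma 1 conditionally on $U_1,\dots,U_F$ gives

$$\mathbb Ef_t(Z)\le\lambda f_t+\mathbb E\|\Delta e\|_1+\mathbb E|\Delta m|.\tag{4}$$

Nonnegative vectors $a,a'$ with positive sums $A,A'$ satisfy $\|a'/A'-a/A\|_1\le2\|a'-a\|_1/A$. Therefore

$$\|\Delta e\|_1\le|\Delta m|+2r_{t-1}\|\Delta a\|_1.$$

This also holds if $m_{t-1}$ or $m_t$ is zero, because then $\|\Delta e\|_1=|\Delta m|$.

Suppose that coordinate $k$ moves between $x$ and $x'>x$, in either direction. Then

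$$\mathbb E|\Delta a_k|=p(x)(x'-x)+\big(p(x')-p(x)\big)(1-x')\le\lambda(x'-x)(x+1-x')\le\lambda(x'-x).$$

Since $\Delta a_k$ depends only on $U_k$, Lemma 2 gives $\mathbb E[r_{t-1}\|\Delta a\|_1]\le2\varepsilon\lambda f_t$. Moreover, $\mathbb E|\Delta m|\le v_t+|\Delta y|$. Substituting these bounds and (3) in (4), we get

$$\mathbb Ef_t(Z)\le\lambda(1+8\varepsilon)f_t+2v_t.\tag{5}$$

For Version A, sum (5) and apply Lemma 3 and (3). The resulting factor is

$$\lambda\Big(1+8\varepsilon+\frac8s\Big)=1+\frac{25-32/s}{2s-5}\le1+\frac{14}s.$$

For Version B, use Lemma 4, (3) and $\lambda(1+8\varepsilon)\le1+18\varepsilon$ in (5). This proves Theorem 1. ∎

## 9. PROOF OF LEMMA 2

Drop the index $t$. Define the following sums, which omit file $k$:

$$A=\sum_{i\ne k}Y_i(1-x_i),\qquad B=\sum_{i\ne k}(1-Y_i)x_i,\qquad D=A-B=\sum_{i\ne k}(Y_i-x_i).$$

Put $\sigma=s/2-1$. Restoring file $k$ increases $A$ by at most one and does not decrease $B$. Thus (2) gives

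$$r\le\Big(1-\frac{B+s/2}{A+1}\Big)_+=\frac{(D-\sigma)_+}{A+1}=:\rho_k.$$

This variable is independent of $U_k$. Let $\mu=\mathbb EA$. If $\mu=0$, then $\rho_k=0$, so assume $\mu>0$. By independence and $0\le a_i\le1$,

$$1\ge\sum_{i\ne k}\mathbb E\frac{a_i}{1+A-a_i}=\sum_{i\ne k}\mathbb Ea_i\;\mathbb E\frac1{1+A-a_i}\ge\mu\,\mathbb E\frac1{1+A}.$$

Harris' inequality [14] states that a nondecreasing and a nonincreasing function of independent Bernoulli variables have nonpositive covariance. Applied to $(D-\sigma)_+$ and $1/(1+A)$, it yields $\mathbb E\rho_k\le\mathbb E(D-\sigma)_+/\mu$. It remains to show

$$\mathbb E(D-\sigma)_+\le\varepsilon\mu.\tag{6}$$

The inflation satisfies $p_i-x_i=\varepsilon p_i(1-x_i)$. Hence

$$\mathbb ED=\varepsilon\mu,\qquad\operatorname{Var}D=\sum_{i\ne k}p_i(1-p_i)\le\mu\le2C.$$

*Case 1: Version A, or Version B with $s^2\le64C$.* Here $\varepsilon\ge1/(4\sigma)$. We use the quadratic bound $y_+\le(y+c)^2/(4c)$, as in [15], with $c=\sigma+\varepsilon\mu$:

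$$\mathbb E(D-\sigma)_+\le\frac{\mu+4\varepsilon^2\mu^2}{4(\sigma+\varepsilon\mu)}=\varepsilon\mu\,\frac{1/(4\varepsilon)+\varepsilon\mu}{\sigma+\varepsilon\mu}\le\varepsilon\mu.$$

*Case 2: Version B with $s^2>64C$.* Now $\varepsilon\mu\le8C/s<s/8$, so $\sigma-\varepsilon\mu\ge s/4$. Put $\bar D=D-\varepsilon\mu$ and $\alpha=s/(32C)\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb Ee^{\alpha\bar D}\le e^{\alpha^2\operatorname{Var}\bar D}.\tag{7}$$

The function $\phi(y)=e^{\alpha y}-1-\alpha y$ is convex and nonnegative, so $\phi(y)\ge\phi'(s/4)(y-s/4)_+$. From $e^y-1\ge ye^{y/2}$ for $y\ge0$, we get $\phi'(s/4)\ge(\alpha^2s/4)e^{\alpha s/8}$. By (7), $\mathbb E\phi(\bar D)\le\alpha^2\mu e^{2\alpha^2C}$. Hence

$$\mathbb E(D-\sigma)_+\le\mathbb E(\bar D-s/4)_+\le\frac{4\mu}s\,e^{2\alpha^2C-\alpha s/8}=\varepsilon\mu.$$

This proves (6). ∎

## 10. PROOF OF LEMMA 3

The process $G_t$ is not a martingale, because the thresholds are reused. We show that nevertheless

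$$\mathbb E\big[Q(t-1)\,\Delta G\big]\le0.$$

Fix $k$ and all thresholds other than $U_k$. Let $q(u)$ be the value of $Q(t-1)$ when $U_k=u$, and write $p=p_{k,t-1}$ and $p'=p_{k,t}$.

Take $u<u'$. Lowering $U_k$ from $u'$ to $u$ raises each of $G_0,\dots,G_{t-1}$ by $0$ or $1$. By induction in (1), it raises $\hat G_{t-1}$ by an amount in $[0,1]$. There are two cases.

- If $u,u'$ both lie in $(0,p)$, or both in $[p,1)$, then $G_{t-1}$ is unchanged. Hence $q(u)\le q(u')$.
- If $u<p\le u'$, then $G_{t-1}$ rises by one. Hence $q(u)\ge q(u')$.

Thus $q$ is nondecreasing as $u$ runs first through $[p,1)$ and then through $(0,p)$.

If $p'>p$, then $\Delta Y_k$ is the indicator of $[p,p')$, where $q$ takes its smallest values. If $p'<p$, then $\Delta Y_k$ is minus the indicator of $[p',p)$, where $q$ takes its largest values. In both cases the covariance of $q(U_k)$ and $\Delta Y_k$ is nonpositive. Averaging over the other thresholds and summing over $k$ proves the claim.

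We now use a quadratic Lyapunov function. The queue $Q(t)$ is $Q(t-1)+\Delta G$ clipped to $[-s/4,s/4]$, and the amount clipped is $|\Delta\hat G|$. Therefore

$$\frac s2|\Delta\hat G|\le\big(Q(t-1)+\Delta G\big)^2-Q^2(t).$$

Independence across files gives $\mathbb E(\Delta G)^2\le\|\Delta p\|_1$. Together with the claim, this yields

$$\frac s2\,\mathbb E|\Delta\hat G|\le\mathbb EQ^2(t-1)-\mathbb EQ^2(t)+\|\Delta p\|_1.$$

Sum over $t$, and use $Q(0)=0$ and $v_t\le\mathbb E|\Delta\hat G|$. ∎

## 11. PROOF OF LEMMA 4

*The tracker.* Join $p_0,p_1,\dots$ by line segments, traversed at unit $\ell_1$ speed. Call this path $p(u)$, with $p(u)=p_0$ for $u\le0$, and let $u_t=\sum_{j=1}^t\|p_j-p_{j-1}\|_1$. Put

$$G(u)=\sum_i\big(\mathbf 1\{U_i<p_i(u)\}-p_i(u)\big).$$

Let $L=\lfloor\log_2s\rfloor$ and $M_{-1}=G$. For $0\le n\le L$, define

$$M_n(u)=4^{-n}\int_{u-4^n}^uG(v)\,dv,\qquad R_n=M_{n-1}-M_n,\qquad w_n=\frac s{20}\,2^{(n-L)/3}.$$

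The tracker is

$$\hat G(u)=M_L(u)+\sum_{n=0}^L\operatorname{sgn}\big(R_n(u)\big)\big(|R_n(u)|-w_n\big)_+,\qquad\hat G_t=\hat G(u_t).\tag{8}$$

It is computable online. Since $G=M_L+\sum_nR_n$ and $\sum_nw_n<s/4$, we have $|\hat G-G|\le s/4$. We also record that

$$\sum_{n=0}^L\frac{2^n}{w_n^2}=\frac{400\cdot2^L}{s^2}\sum_{n=0}^L2^{(n-L)/3}\le\frac Ks.\tag{9}$$

*Moments and tails.* Let $\|\cdot\|_4$ denote the $L^4$ norm of a random variable. Let $h\ge1$ and $|u-v|\le h$. Then $G(u)-G(v)$ is a sum of independent, centered, signed Bernoulli variables whose parameters sum to at most $h$. Its fourth moment is at most $3h^2+h\le4h^2$.

Almost everywhere, $M_n'(u)=4^{-n}(G(u)-G(u-4^n))$ for $n\ge0$, and $|G'|\le1$ between jumps. Minkowski's inequality now gives

$$\|R_n(u)\|_4\le K2^n,\qquad\|R_n'(u)\|_4\le K2^{-n},\qquad\|M_L'(u)\|_4\le K/s.\tag{10}$$

Fix $t$ and put $\beta=2e^{-s^2/(512C)}$. We claim that, for every $u$,

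$$\Pr\{G(u)\ge y_t-s/4-1\}\le\beta.\tag{11}$$

If $s^2\le64C$, then $\beta>1$. Otherwise $\mathbf 1^Tp_t-C\le2\varepsilon C<s/8$, so $y_t-s/4-1\ge s/4$. Since $\operatorname{Var}G(u)\le2C$, the argument for (7) bounds the probability by $e^{2\alpha^2C-\alpha s/4}\le\beta$, where $\alpha=s/(32C)$.

The bounds (10) and (11) remain valid when one file is omitted from the sum defining $G$.

*Motion between jumps.* Put $\Psi(u)=(\hat G(u)-y_t)_+$. Then $v_t$ is at most the expected total variation of $\Psi$ on $[u_{t-1},u_t]$. Between its finitely many jumps, $\Psi$ is Lipschitz. Since $\mathbf 1\{|R_n|>w_n\}\le R_n^2/w_n^2$, almost everywhere

$$|\Psi'|\le\mathbf 1\{G\ge y_t-s/4\}\Big(|M_L'|+\sum_{n=0}^L|R_n'|\frac{R_n^2}{w_n^2}\Big).$$

Hölder's inequality and (9)–(11) give $\mathbb E|\Psi'(u)|\le K\beta^{1/4}/s$. The interval has length $\|\Delta p\|_1$.

*Jumps.* File $k$ crosses its threshold at most once in this interval, and it does so with probability $|\Delta p_k|$. The crossing time depends only on $U_k$, and the crossing times are almost surely distinct. In (8), only the term involving $R_0$ jumps, and by at most one.

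Use a superscript $(k)$ for quantities computed without file $k$. Then $|G-G^{(k)}|\le1$ and $|R_0-R_0^{(k)}|\le2$. A nonzero jump of $\Psi$ requires $|R_0|>w_0$ on at least one side of the crossing, and $\hat G>y_t$ on at least one side. The jump is therefore at most

$$\frac{(|R_0^{(k)}|+2)^2}{w_0^2}\,\mathbf 1\{G^{(k)}\ge y_t-s/4-1\},$$

evaluated at the crossing time. Given $U_k$, that time is fixed, and the processes in this expression are independent of $U_k$. By Hölder's inequality and (9)–(11), its conditional expectation is at most $K\beta^{1/4}/s$.

Summing over $k$ and adding the motion between jumps gives $v_t\le K\beta^{1/4}\|\Delta p\|_1/s$. ∎

## 12. PROOF OF THEOREM 2

*The demands.* Fix an integer $1\le n\le C$, to be chosen later. There are $C-n$ *permanent* files, with demand $2$ in every slot, and a pool of $P$ further files. Time is divided into independent periods of two slots. In each period, draw a uniformly random list of $3n$ distinct pool files.

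- In the first slot, the first $2n$ listed files are *warm* and have demand $1$.
- In the second slot, each warm file independently *survives* with probability $1/2$ and keeps its demand. If $N$ files survive, the next $b:=n-\lceil N/2\rceil$ listed files become *hot* and have demand $2$.

All other demands are zero.

The policy $X$ always holds the permanent files. In the first slot, it holds half of each warm file. In the second, it puts the hot files into the space $n-N/2\ge b$ occupied by the warm files that did not survive. It fetches at most $n+b$ per period, and $\mathbb E(n+b)\le3n/2$.

*Accounting for $Z$.* Choose one of the first $\tau/2$ periods uniformly at random. Expectations below include this choice. In that period, let

- $w$ be the number of warm files held in the first slot, and $H$ the number of these that survive;
- $w'$ and $g$ be the numbers of survivors and of hot files held in the second slot;
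- $q$ be the number of missing permanent files, summed over the two slots.

The loss of cache hit relative to $X$ is

$$\Lambda=2q+2(b-g)+(n-w)+(N/2-w'),$$

and $\mathbb E\Lambda\le2\ell$ by hypothesis.

Let $\Gamma$ be the number of files fetched by $Z$ in the period, minus $n+b$. The policy holds at least $w+(w'-H)_++g$ distinct listed files during the period. The expected number of listed files already in the cache before the period is at most $\gamma:=3n(C+s)/P$. Thus

$$\mathbb E\Gamma\ge\mathbb E\big[(w-n)+(w'-H)_+-(b-g)\big]-\gamma.$$

Put $J=q+(b-g)+|H-w'|$. We have $\mathbb EN=n$ and $\mathbb EH=\mathbb Ew/2$. Also $H-w'+\frac32(w'-H)_+\ge\frac12|H-w'|$. Adding $\frac32$ times the last display to $\mathbb E\Lambda$ therefore gives

$$\mathbb EJ\le2\mathbb E\Lambda+3\mathbb E\Gamma+3\gamma\le4\ell+3\mathbb E\Gamma+3\gamma.\tag{12}$$

The formula for $\Lambda$ also gives

$$2\ell\ge\mathbb E\Lambda\ge\tfrac32(n-\mathbb Ew)-\mathbb EJ.\tag{13}$$

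*The overflow.* The capacity in the second slot forces $w'+g\le n+s+q$. Hence $J\ge H-\lceil N/2\rceil-s$.

Count the cached warm files that survive, together with the uncached warm files that do not. Given the first-slot cache, this count is binomial with parameters $(2n,1/2)$. Write it as $n+\xi$. Then $\xi$ is independent of $w$, and $2H-N=\xi+w-n$. Consequently,

$$2J\ge(\xi+w-n-2s-1)_+.$$

Let $\psi(y)=\mathbb E(\xi-y)_+$, which is convex and nonincreasing. Jensen's inequality and (13) yield

$$2\mathbb EJ\ge\psi(2s+1+n-\mathbb Ew)\ge\psi\big(2z+\tfrac23\mathbb EJ\big).\tag{14}$$

It follows that $\mathbb EJ\ge\min\{6z,\psi(6z)/2\}$.

We use the elementary binomial estimates

$$\psi(0)=\frac n2\binom{2n}n4^{-n}\ge\frac{\sqrt n}4,\qquad\Pr\{\xi=j\}\ge\frac{e^{-2j^2/n}}{2\sqrt n}\quad(0\le j\le n/2).$$

Both use $\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$. The second also uses

$$\frac{\Pr\{\xi=0\}}{\Pr\{\xi=j\}}=\prod_{i=1}^j\Big(1+\frac{2i-1}{n-i+1}\Big)\le e^{2j^2/n}.$$

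*Case (i).* Take $n=\lceil(72z)^2\rceil\le C$. Then $\psi(6z)\ge\psi(0)-6z\ge12z$, so $\mathbb EJ\ge6z$. Choose $P$ large enough that $\gamma\le z/3$. By (12), $\mathbb E\Gamma\ge z/3$. The relative overhead is at least $\mathbb E\Gamma/(3n/2)\ge\kappa/z$.

*Case (ii).* By case (i), we may assume $z>\sqrt C/72$. Take $n=C$. Here $z$ is an integer and $8z\le n/2$. Summing over $7z\le j\le8z$ gives

$$\psi(6z)\ge\frac{z^2}{2\sqrt C}\,e^{-128z^2/C}\ge\frac z{144}\,e^{-128z^2/C}.$$

For sufficiently large $P$, inequality (12) with $\ell=0$ gives $\mathbb E\Gamma\ge\kappa z\,e^{-128z^2/C}$. Dividing by $3C/2$ and using $C<(72z)^2$ proves the claim.

Finally, all averages in (12)–(14) are bounded, and $\psi$ is continuous. These inequalities therefore pass to the limit along a subsequence of even horizons, which proves the statement for $\tau\to\infty$. ∎
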